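\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\def\bs{\mathbf{s}}
\def\bx{\mathbf{x}}
\def\bv{\mathbf{v}}
\def\bh{\mathbf{h}}
\def\bu{\mathbf{u}}
\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}
\def\bU{\mathbf{U}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\bW{\mathbf{W}}
\def\bA{\mathbf{A}}
\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}
\def\bC{\mathbf{C}}
\def\btheta{\boldsymbol{\theta}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\calM{\mathcal{M}}
\def\calN{\mathcal{N}}
\def\calP{\mathcal{P}}
\def\calE{\mathcal{E}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\TV{\mathrm{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Minimax Sensing Floor behind Wide Spectrally Normalized Encoders: One Logarithm per Layer}
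\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge devices often pass noisy sensor readings through a frozen neural encoder before learning from them. We determine how much of the resulting error can be removed by collecting more data. The setting is Gaussian sensing noise, known encoders with $L$ spectrally normalized layers of a common width, and a ridge-regression head on bounded features. For isotropic noise of variance $\sigma^2\le1$, a sufficiently large sample count $D$, and width at least $(\ln D)^{20}$, the minimax squared gradient norm of the clean loss is $\sigma^2/\ln_L D+1/D$, up to factors depending only on $L$. Here $\ln_L$ is the $L$-fold iterated logarithm. The worst-case sample complexity is therefore bounded independently of the width, but it is a tower of $L$ exponentials. One communication round attains the rate. The converse uses bias-free ReLU encoders and covers all adaptive choices of modality, power, and resolution. Both bounds extend to heterogeneous multimodal devices with well-conditioned noise, where they give a worst-case modality rule in which encoder depth asymptotically outweighs sensor quality.
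\end{abstract}

\section{Introduction}
\label{sec:intro}
In federated learning (FL) at the network edge~\cite{McMahan}, training data comes from sensors of limited power and resolution. A designer who cannot improve the sensors can still collect more samples, enroll more devices, or process the readings more carefully. It is thus important to know how far these measures can substitute for better hardware.

Karbalayghareh, Love, and Brinton~\cite{KLB,KLBj} approach this question through convergence bounds that contain a \emph{sensing floor}. In~\cite{KLB}, a pretrained encoder maps each modality into a shared feature space. The noise leaving the encoder is modeled as Gaussian, and its effect on the gradient is taken to be unbiased. The sensing term is then a noise-gradient alignment coefficient divided by the dataset size. A nonlinear encoder, however, turns zero-mean raw noise into a bias that depends on the unknown signal. Moreover, an upper bound for one algorithm leaves open what other algorithms can do.

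In this work, we place the noise before the encoder and find the minimax floor for a ridge-regression head and spectrally normalized encoders of common width. The dataset size $D$ in the denominator must be replaced by
\[
\ln_L D=\underbrace{\ln\ln\cdots\ln}_{L\ \text{times}}D,
\]
where $L$ counts the nonlinear layers. Theorem~\ref{thm:sim} shows that a randomized forward pass produces features with \emph{exactly} Gaussian additive noise and arbitrarily small mean-square distortion. The price is a noise variance that is exponentiated once per layer and does not depend on the width. Theorem~\ref{thm:main} derives the floor from this. It also proves that no scheme improves on it by more than a factor $C^L$, for worst-case encoders of polylogarithmic width, well-conditioned noise, and large $D$.

The closest earlier results fall into three groups. \emph{Sensing-aware FL}~\cite{KLB,KLBj,Wen} bounds the error of prescribed training algorithms. \emph{Measurement-error theory} removes the bias of sufficiently analytic functions~\cite{Stefanski,CSS}. For nonsmooth targets it gives rates that are essentially powers of a single logarithm, in fixed dimension or for separable functionals~\cite{Fan,DM,CaiLow,Pensky}. \emph{Reductions between statistical models} are closest to our upper bound. Lou, Bresler, and Pananjady~\cite{LBP} turn one Gaussian observation into an approximately Gaussian observation of a smooth function of its bounded mean. Our Lemma~\ref{lem:unit} lets the new mean be slightly random. In return it is exact and holds for all Lipschitz functions and all means, so it can be composed across any number of neurons. Layerwise randomized estimators were used for generalization bounds in~\cite{DG}. Our converse borrows the collision lower bound~\cite{AS} in Zhandry's small-range form~\cite{Zhandry}, bounded indistinguishability~\cite{BIVW}, block composition of dual polynomials~\cite{Sherstov}, and the error feedback of $\beta$-encoders~\cite{DDGV}. We prove the versions that we need. We know of no earlier result that determines how the floor depends on depth.

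Communication is ideal throughout. Since the converse gives the server every reading, it also holds over impaired links.

\section{System Model}
\label{sec:model}
A server coordinates $N$ devices. Device $n$ acquires $D_n$ samples, and we set $D=\sum_nD_n$ and $w_n=D_n/D$. Samples are independent, and those of device $n$ follow an unknown law $\calP_n$. Each has a label $y\in\R$ and a clean feature vector $\bh\in\R^d$.

On $\R^k$ we use the inner product $\langle\bx,\bx'\rangle=k^{-1}\sum_ix_ix_i'$ and its root-mean-square norm $\|\cdot\|$. Gradients refer to this inner product, and $\|\cdot\|_1$ is the unnormalized $\ell_1$ or $L_1$ norm. The network trains a linear head on the clean objective
\begin{align}
F(\btheta)\triangleq\frac12\sum_{n=1}^Nw_n\,\E_{\calP_n}\bigl(\langle\btheta,\bh\rangle-y\bigr)^2+\frac12\|\btheta\|^2. \label{eq:loss}
\end{align}

\subsection{Sensing Model}
As in~\cite{KLB}, device $n$ has a finite set $\calM_n$ of modalities. A sample carries a raw signal $\bs^{(m)}\in\R^d$ for each $m\in\calM_n$. The device picks one modality $m$, a power $0<p\le P_n^{s,\max}$, and a resolution $0<q\le q_n^{\max}$. It then observes $y$ and
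\begin{align}
\bx=\bs^{(m)}+\bv,\qquad \bv\sim\calN\Bigl(\mathbf 0,\tfrac1{pq}\bSigma_n^{(m)}\Bigr), \label{eq:sensing}
\end{align}
with fresh independent noise. Modality $m$ has a frozen encoder $\phi^{(m)}$ of depth $L_m\ge1$. An encoder of depth $L$ and width $d$ is a map
\begin{align}
\phi=\bW_{L+1}\circ\rho_L\circ\bW_L\circ\cdots\circ\rho_1\circ\bW_1, \label{eq:encoder}
\end{align}
where $\bW_i\in\R^{d\times d}$ and each $\rho_i$ acts coordinatewise.

A \emph{scheme} knows the encoders and the covariances. It senses each sample once and may choose $(m,p,q)$ using everything observed earlier anywhere in the network. Its output $\hat\btheta$ is any randomized function of the observations. For given depths, width, sensors, and sample counts, the \emph{minimax sensing floor} is
\begin{align}
\calE^\star\triangleq\sup_{\{\phi^{(m)}\}}\ \inf_{\text{schemes}}\ \sup_{\{\calP_n\}}\ \E\|\nabla F(\hat\btheta)\|^2, \label{eq:floor}
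\end{align}
where the suprema are subject to A1 and A2 below.

\begin{remark}
The covariance law in~\eqref{eq:sensing} is that of~\cite{KLB}. There it describes the encoder output, whereas here it describes the input. Theorem~\ref{thm:sim} and Corollary~\ref{cor:tight} quantify the cost of passing from the second description to the first.
\end{remark}

\section{Minimax Analysis}
\label{sec:analysis}
The analysis rests on three assumptions.
\begin{enumerate}[leftmargin=*,label=\emph{A\arabic*.}]
\item \emph{Spectral normalization:} Every $\bW_i$ has spectral norm at most one. Every coordinate of every $\rho_i$ is a $1$-Lipschitz function. These functions may differ, so biases are allowed.
\item \emph{Shared bounded features:} Under $\calP_n$, almost surely, $|y|\le1$, $\|\bh\|\le1$, and $\phi^{(m)}(\bs^{(m)})=\bh$ for all $m\in\calM_n$.
\item \emph{Sensor noise:} The hardware-limited noise levels satisfy
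\[
\sigma_{n,m}^2\triangleq\frac{\lambda_{\max}(\bSigma_n^{(m)})}{P_n^{s,\max}q_n^{\max}}\in(0,1].
\]
We write $\chi\in[1,\infty]$ for the largest condition number of the $\bSigma_n^{(m)}$. Isotropic noise has $\chi=1$.
\end{enumerate}

Let $\ln_L$ and $\exp_L$ be the $L$-fold iterates of $x\mapsto\max\{1,\ln x\}$ and $x\mapsto e^x$. Total variation distance is denoted by $\TV$, and $t_+=\max\{t,0\}$ is the ReLU. The symbols $c\in(0,1)$ and $C$ denote positive absolute constants that may change between occurrences. The absolute constants $C_0,C_1,C_2,D_0$ are fixed and sufficiently large.

\subsection{Propagating the Noise through the Encoder}
We first treat one neuron. A deconvolution kernel~\cite{SC} would give the desired output law, but it is signed and cannot be sampled. We make it nonnegative by adding a rare heavy-tailed component.

\begin{lemma}[One neuron]
\label{lem:unit}
Let $\rho:\R\to\R$ be $1$-Lipschitz, $0<\delta\le\sqrt V$, and $V'=\delta^2\exp(C_2V/\delta^2)$. There is a Markov kernel that, for every $a\in\R$, turns $X\sim\calN(a,V)$ into a variable distributed as $U+\sqrt{V'}Z$. Here $Z\sim\calN(0,1)$ is independent of $U$, and
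\begin{align}
\E(U-\rho(a))^2\le\delta^2,\qquad \E(U-\rho(a))^4\le V'^2. \label{eq:unit}
\end{align}
\end{lemma}

\begin{proof}
By scaling, take $\delta=1$ and $V\ge1$. Fix an even Schwartz probability density $k$ with $\int t^2k(t)\,dt\le1/2$ whose Fourier transform $\hat k$ has compact support. A normalized and rescaled square of the transform of an even smooth bump will do.

Define $r$ by $\hat r(\xi)=\hat k(\xi)e^{V\xi^2/2}$. Then $\int r=1$ and $r*\calN(0,V)=k$. Bounding the first $14$ derivatives of $\hat r$ gives
\[
A\triangleq\int(1+|t|)^{12}|r(t)|\,dt\le e^{CV}.
\]
Put $\tau=\sqrt{V'}$. Taking $C_2$ large makes $\tau^2\ge V$ and makes $\tau/A^2$ exceed any prescribed absolute constant. Let $g$ be the $\calN(0,\tau^2)$ density, and define
\[
T_0(x'|x)=\int r(t)\,g\bigl(x'-\rho(x+t)\bigr)\,dt .
\]
Write $u=x'-\rho(x)$, $z=|u|/\tau$, and $\Delta(t)=\rho(x+t)-\rho(x)$, so that $|\Delta(t)|\le|t|$. We claim that
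\begin{align}
T_0(x'|x)\ge-CA\tau^{-4}(1+z)^{-6}. \label{eq:neg}
\end{align}

Suppose first that $z\le\sqrt\tau$. For $|t|\le\sqrt\tau$,
\[
\Bigl|\ln\frac{g(u-\Delta)}{g(u)}\Bigr|=\Bigl|\frac{u\Delta}{\tau^2}-\frac{\Delta^2}{2\tau^2}\Bigr|\le\frac{2|t|}{\sqrt\tau}\le2,
\]
so the ratio is within $15|t|/\sqrt\tau$ of one. These $t$ contribute at least $g(u)(1-A\tau^{-6}-15A/\sqrt\tau)\ge0$. The other $t$ contribute at least $-A\tau^{-7}$. Since $(1+z)^6\le64\tau^3$, \eqref{eq:neg} follows.

If $z>\sqrt\tau$, splitting the integral at $|t|=|u|/2$ gives
\[
|T_0|\le\frac A\tau\Bigl(e^{-z^2/8}+(\tau z/2)^{-12}\Bigr)\le\frac{CA}{\tau z^{12}}\le\frac{CA}{\tau^4z^6},
\]
which again yields~\eqref{eq:neg}.

Let $\Xi$ be an independent variable with density $\frac5{2\tau}(1+|u|/\tau)^{-6}$. It has mean zero, $\E\Xi^2=\tau^2/6$, and $\E\Xi^4=\tau^4$. Restricting to $|Z|\le1$ shows that the density $\beta$ of $\Xi+\tau Z$ obeys $\beta(u)\ge c\tau^{-1}(1+z)^{-6}$. With $\eta=1/(4\tau^2)$, set
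\[
T(x'|x)=(1-\eta)\,T_0(x'|x)+\eta\,\beta\bigl(x'-\rho(x)\bigr).
\]
This integrates to one in $x'$. It is nonnegative by~\eqref{eq:neg}, because $\tau/A$ is large. Hence $T$ is a Markov kernel.

Since $r*\calN(0,V)=k$, Fubini's theorem gives
\[
\E\,T_0(x'|X)=\int k(t)\,g\bigl(x'-\rho(a+t)\bigr)\,dt.
\]
The output therefore has the law of $U+\tau Z$, where $U=\rho(a+\zeta)$ with $\zeta\sim k$ with probability $1-\eta$, and $U=\rho(X)+\Xi$ otherwise. The two moments in~\eqref{eq:unit} are at most $\frac12+\eta(V+\tau^2/6)\le1$ and $C+8\eta(3V^2+\tau^4)\le\tau^4$.
\end{proof}

\begin{theorem}[Exactly Gaussian feature noise]
\label{thm:sim}
Let $\phi$ be an encoder of depth $L$ and any width satisfying A1. Let $\bC\preceq\sigma^2\bI$ be a known covariance, $0<\delta\le\sigma$, and
\begin{align}
V=\delta^2\exp_L\bigl(C_1\sigma^2/\delta^2\bigr). \label{eq:V}
\end{align}
There is a randomized map that, for every $\bs\in\R^d$, turns $\bx\sim\calN(\bs,\bC)$ into a vector $\bY$ with
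\begin{align}
\bY\overset{\rm law}{=}\bU+\sqrt V\,\bZ,\qquad\E\|\bU-\phi(\bs)\|^2\le\delta^2, \label{eq:sim}
\end{align}
where $\bZ\sim\calN(\mathbf0,\bI)$ is independent of $\bU$. In addition, $\E\|\bU-\phi(\bs)\|^4\le16V^2$.
\end{theorem}

\begin{proof}
Set $V_0=\sigma^2$, $\delta_i=2^{-i}\delta$, and $V_i=\delta_i^2\exp(C_2V_{i-1}/\delta_i^2)$. Then $V_i\ge\delta_i^2$ and $V_i\ge4V_{i-1}$. After adding $\calN(\mathbf0,\sigma^2\bI-\bC)$ noise, the device holds $\bU_0+\sqrt{V_0}\bZ$ with $\bU_0=\bs$.

Suppose it holds a vector with the law of $\bU_{i-1}+\sqrt{V_{i-1}}\bZ$. It multiplies by $\bW_i$ and adds Gaussian noise of covariance $V_{i-1}(\bI-\bW_i\bW_i^\top)$, which is positive semidefinite by A1. Given $\bU_{i-1}$, the coordinates are now independent Gaussians with mean vector $\bW_i\bU_{i-1}$ and variance $V_{i-1}$. Applying Lemma~\ref{lem:unit} independently to each coordinate, with distortion $\delta_i$, yields the law of $\bU_i+\sqrt{V_i}\bZ$ with $\bZ$ independent of $\bU_i$.

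By~\eqref{eq:unit} and Jensen's inequality, $\|\bU_i-\rho_i(\bW_i\bU_{i-1})\|$ has $L_2$ norm at most $\delta_i$ and $L_4$ norm at most $\sqrt{V_i}$. The last matrix is handled by the same linear step, and we put $\bU=\bW_{L+1}\bU_L$. All layers are $1$-Lipschitz. By Minkowski's inequality, $\|\bU-\phi(\bs)\|$ thus has $L_2$ norm at most $\sum_{i\ge1}\delta_i\le\delta$ and $L_4$ norm at most $2\sqrt{V_L}$.

Finally, the numbers $x_i=2C_2V_i/\delta_{i+1}^2\ge8C_2$ satisfy $x_i=8C_2e^{x_{i-1}/2}\le e^{x_{i-1}}$. Hence $V_L\le\delta^2x_L\le V$ with $C_1=8C_2$. Additional noise raises the variance to $V$.
\end{proof}

\subsection{Features That the Noise Conceals}
For the converse, we construct two raw-signal laws whose clean features differ but whose noisy readings are almost identically distributed. The first layer conceals a bit up to a small leakage in total variation. Each further layer makes the leakage exponentially smaller and loses only a constant factor in amplitude.

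\subsubsection{The first layer}
This step is the classical spectral-gap construction of deconvolution theory.

\begin{lemma}
\label{lem:first}
For every $\lambda\ge C$ there are laws $\mu_\pm$ on $[-\lambda^2,\lambda^2]$, with second moments at most $C$, such that $\gamma_1\triangleq\int t_+\,d(\mu_+-\mu_-)\ge c$ and
\[
\TV\bigl(\mu_+*\calN(0,\lambda),\,\mu_-*\calN(0,\lambda)\bigr)\le Ce^{-\lambda/4}.
\]
\end{lemma}

\begin{proof}
Let $a_j=j^{-3/2}/6$, so that $\sum_ja_j<1/2$, and put
\[
\psi(t)=-\cos(3t/2)\prod_{j\ge1}\frac{\sin(a_jt)}{a_jt}.
\]
The factors with $a_j|t|\ge e$ show that $|\psi(t)|\le Ce^{-c|t|^{2/3}}$. The product is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-\frac12,\frac12]$. Thus $\hat\psi$ is smooth, nonpositive, nonzero, and supported in $1\le|\xi|\le2$. In particular $\int\psi=0$. Since $\psi$ is even and $|t|=\frac1\pi\int(1-\cos\xi t)\xi^{-2}d\xi$,
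\[
\int t_+\psi(t)\,dt=-\frac1{2\pi}\int\hat\psi(\xi)\,\xi^{-2}\,d\xi>0.
\]
Let $f(\xi)=\hat\psi(\xi)e^{-\lambda\xi^2/2}$. Cauchy--Schwarz and Plancherel give
\[
\|\psi*\calN(0,\lambda)\|_1\le C\bigl(\|f\|_{L_2}+\|f'\|_{L_2}\bigr)\le Ce^{-\lambda/4}.
\]
Normalize the positive and negative parts of $\psi$ to probability densities, and condition each on $|t|\le\lambda^2$. The conditioning changes the laws in total variation, and their moments of order at most two, by at most $Ce^{-\lambda}$.
\end{proof}

\subsubsection{Each further layer}
We next show that one orthogonal matrix followed by absolute values detects a difference that no low-order moment reveals. The proof adapts the argument of~\cite{Zhandry}.

\begin{lemma}
\label{lem:gadget}
For every integer $K\ge1$ there are $Q\le2^{26}K^6$, an orthogonal $\bH\in\R^{Q\times Q}$, and laws $\nu_\pm$ on $\{-1,1\}^Q$ with equal moments up to degree $K$, such that $g(\bu)\triangleq\|\bH\bu\|_1/Q$ satisfies $\E_{\nu_+}g-\E_{\nu_-}g\ge1/8$.
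\end{lemma}

Note that $g$ is $1$-Lipschitz for $\|\cdot\|$, vanishes at the origin, and takes values in $[0,1]$ on the cube.

\begin{proof}
Let $R_0=64K^3$, let $S\in[64R_0,128R_0)$ be a power of two, and put $Q=S^2$. Let $\mathsf H$ be an $S\times S$ Hadamard matrix with entries $\pm1$. View $\bu$ as an $S\times S$ matrix and define $\bH\bu=\mathsf H\bu\mathsf H^\top/S$.

For $\pi:[S]\to[S]$, let row $j$ of $\bu^\pi$ be row $\pi(j)$ of $\mathsf H$. Then
\[
(\bH\bu^\pi)_{iz}=\sum_{j:\,\pi(j)=z}\mathsf H_{ij}.
\]
If $z$ has exactly one preimage, column $z$ has entries $\pm1$. For a uniformly random $\pi$ this gives $\E g(\bu^\pi)\ge(1-1/S)^{S-1}\ge1/e$. If $\pi$ takes at most $R_0$ values, at most $R_0$ columns are nonzero, and Cauchy--Schwarz gives $g(\bu^\pi)\le\sqrt{R_0/S}\le1/8$.

Suppose that a polynomial $P$ of degree at most $K$ satisfies $|P-g|\le1/16$ on the cube. For an integer $R\ge1$, let $\pi$ be the composition of independent uniformly random maps $[S]\to[R]\to[S]$, and put $t=1/R$. On $k\le K$ distinct arguments, the first map induces a given partition into $j$ classes with probability $t^{k-j}\prod_{i<j}(1-it)$. The classes then receive independent uniform values. Hence $\E P(\bu^\pi)=f(1/R)$ for a polynomial $f$ of degree below $K$, and $f(0)$ is the expectation under a uniformly random $\pi$. It follows that
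\begin{align}
f(0)-f(1/R_0)\ge\tfrac1e-\tfrac18-\tfrac2{16}>\tfrac1{16}, \label{eq:gap}
\end{align}
while $|f(1/R)-f(0)|\le9/8$ for every $R\ge1$.

Define $R_K=1$ and $R_j=\lceil(j+1)^2R_{j+1}/j^2\rceil$ for $1\le j<K$, and let $t_j=1/R_j$. Then $t_j/j^2$ is nondecreasing and $R_1\le\sum_{j\le K}j^2\le K^3$, so $t_j\ge j^2/K^3$. For $0<t\le t_1$, the $j$th Lagrange basis polynomial of these nodes is bounded in modulus by
\[
\prod_{i\ne j}\frac{t_i}{|t_i-t_j|}\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(K!)^2}{(K-j)!\,(K+j)!}\le2.
\]
Interpolating $(f(t)-f(0))/t$ at the nodes gives
\[
|f(t)-f(0)|\le t\sum_j\frac{9}{4t_j}\le4K^3t.
\]
At $t=1/R_0$ this contradicts~\eqref{eq:gap}.

So $g$ is at uniform distance more than $1/16$ from the polynomials of degree at most $K$. By duality, some function $\omega$ on the cube is orthogonal to them and has $\sum|\omega|=1$ and $\sum\omega g\ge1/16$. Take $\nu_\pm$ to be twice its positive and negative parts.
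\end{proof}

\subsubsection{Concealing one bit}
Call a scalar-valued, bias-free ReLU network a \emph{unit network} if all its weight matrices, including the output row, have spectral norm at most one.

\begin{lemma}
\label{lem:bit}
Let $\Lambda\triangleq\ln_LD\ge C_0L$ and $\lambda=40\Lambda$. There are an integer $B_L\le(\ln D)^{10}$, a function $G$ on $\R^{B_L}$, and laws $\Pi_b$, $b=\pm1$, with the following properties.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Under $\Pi_b$, $|G|\le(\ln D)^3$ and $\E(G-b)^2\le1/16$.
\item The two laws $\Pi_b*\calN(\mathbf0,\lambda\bI)$ are within $D^{-8}$ in total variation.
\item For some $A_L\ge c^L\sqrt{B_L}$, the function $A_LG$ is a unit network with $L$ hidden layers of at most $B_L$ neurons each.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le i\le L$, let $\Lambda_i=\ln_{L-i+1}D$ and $K_i=\lceil8\Lambda_i\rceil$. Thus $\Lambda_1=\Lambda$, $\Lambda_{i+1}=e^{\Lambda_i}$, and $\Lambda_L=\ln D\ge C_0^L$.

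\emph{Construction.} Let $r=\lceil C\,256^L\rceil$. A level-one block for the bit $b$ consists of $r$ independent pairs $(s_j,s_j')\sim\mu_b\otimes\mu_{-b}$. Its length is $B_1=2r$, and its readout is
\[
G_1=\frac1{r\gamma_1}\sum_{j=1}^r\bigl((s_j)_+-(s_j')_+\bigr).
\]
For $i\ge2$, apply Lemma~\ref{lem:gadget} with $K=K_i$. Denote its dimension by $Q_i$ and its gap by $\gamma_i\ge1/8$. To form a level-$i$ block for $b$, draw $K_i$ independent pairs $(\bu_j,\bu_j')\sim\nu_b\otimes\nu_{-b}$. Encode each of the resulting $M_i=2K_iQ_i$ bits by a conditionally independent block of level $i-1$, so that $B_i=M_iB_{i-1}$. The readout $G_i$ is the function
\[
\Gamma_i=\frac1{K_i\gamma_i}\sum_{j=1}^{K_i}\bigl(g(\bu_j)-g(\bu_j')\bigr),
\]
evaluated with each bit replaced by the readout of its block. Put $G=G_L$, and let $\Pi_b$ be the law of a level-$L$ block.

\emph{Size.} For large $C_0$,
\begin{align}
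M_i\le2^{27}(9\Lambda_i)^7\le e^{8\Lambda_{i-1}-1}. \label{eq:M}
\end{align}
Also $2r\le\ln D$ and $8\sum_{i<L}\Lambda_i\le9\ln\ln D$. Hence $B_L\le(\ln D)^{10}$.

\emph{Accuracy.} Let $e_i$ be the $L_2$ norm of $G_i-b$, maximized over $b$. Lemma~\ref{lem:first} gives $e_1\le C/\sqrt r$. On the true bits, $\Gamma_i$ has mean $b$ and variance at most $32/K_i$. It is $16$-Lipschitz for $\|\cdot\|$ on $\R^{M_i}$, so
\[
e_i\le16e_{i-1}+6K_i^{-1/2}.
\]
Since $K_i\ge e^\Lambda$ for $i\ge2$, we get $e_L\le16^L(C/\sqrt r+6e^{-\Lambda/2})$. This is at most $1/4$ once the constant in $r$, and then $C_0$, are large. As $\Gamma_i(\mathbf0)=0$, we also have $|G|\le16^L\lambda^2/\gamma_1\le(\ln D)^3$. This proves (i).

\emph{Leakage.} Let $\eta_i$ be the total variation distance between the two noisy laws at level $i$. We show that $\eta_i\le e^{-K_i}$. First, $\eta_1\le2rCe^{-10\Lambda}\le e^{-K_1}$. Write the noisy laws at level $i-1$ as $\bar P\pm\Delta$, where $\|\Delta\|_1=\eta_{i-1}$. If $u_1,\dots,u_{M_i}$ are the bits drawn at level $i$, the noisy law there is
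\[
\sum_{I\subseteq[M_i]}\E_b\Bigl[\prod_{j\in I}u_j\Bigr]\,\Delta^{\otimes I}\otimes\bar P^{\otimes I^c}.
\]
The coefficients with $|I|\le K_i$ do not depend on $b$. By~\eqref{eq:M} and induction, $M_i\eta_{i-1}\le1/e$. Therefore
\begin{align}
\eta_i\le\sum_{k>K_i}(M_i\eta_{i-1})^k\le e^{-K_i}. \label{eq:amplify}
\end{align}
The case $i=L$ gives (ii).

\emph{Realization.} The identity matrix, a ReLU layer, and an output row with entries $\pm B_1^{-1/2}$ compute $A_1G_1$ with $A_1=\gamma_1\sqrt{B_1}/2$. At level $i$, place $M_i$ copies of the previous network side by side. Apply $\bH$ blockwise to their outputs, followed by the isometry $t\mapsto(t,-t)/\sqrt2$ on each coordinate. Together with the previous output rows, these maps form one matrix of norm at most one. Add a ReLU layer of $2M_i\le B_i$ neurons and an output row with entries $\pm(2M_i)^{-1/2}$. Because $t_++(-t)_+=|t|$, the output is $A_iG_i$ with
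\[
A_i=A_{i-1}\gamma_i\sqrt{M_i}/4\ge A_{i-1}\sqrt{M_i}/32.
\]
This proves (iii).
\end{proof}

\subsubsection{Concealing an exact feature value}
The readout in Lemma~\ref{lem:bit} is approximate, whereas A2 requires all modalities to produce the same feature. We cancel the readout error with further concealed bits.

\begin{proposition}
\label{prop:hide}
Let $D\ge D_0$, $L\ge1$, and $B=\lceil(\ln D)^{20}\rceil$. There is a bias-free ReLU encoder $\phi$ of depth $L$ and width $B$, satisfying A1, with the following property. Whenever $0<a\le c^L\sigma/\sqrt{\ln_LD}$, there are laws $P_b$, $b=\pm1$, such that $\phi(\bs)=ab\mathbf1$ almost surely under $P_b$ and
\[
\TV\bigl(P_{+}*\calN(\mathbf0,\sigma^2\bI),\,P_{-}*\calN(\mathbf0,\sigma^2\bI)\bigr)\le2D^{-3}.
\]
\end{proposition}

\begin{proof}
Assume first that $\ln_LD\ge C_0L$, and use the notation of Lemma~\ref{lem:bit}. The signal has $J=\lceil10\ln D\rceil$ stages. Stage $j$ consists of $r_j=\lfloor B/(2B_Lj^2)\rfloor$ independent blocks from $\Pi_{b_j}$, for a bit $b_j$ specified below. The stages occupy at most $\pi^2B/12\le B-2$ coordinates, and
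\[
r_j\ge B/(4B_Lj^2)\ge c(\ln D)^8.
\]
Let $\bar G_j$ be the average readout in stage $j$. By (i) and Hoeffding's inequality, the event $|\bar G_j-b_j|\le1/3$ fails with probability at most $2e^{-c(\ln D)^2}\le D^{-8}$. We draw the stage conditioned on this event.

Starting from $t_0=b$, choose the bits sequentially by
\[
b_j=\operatorname{sign}(t_{j-1}),\qquad t_j=\tfrac32\bigl(t_{j-1}-\tfrac12\bar G_j\bigr),
\]
with $\operatorname{sign}(0)=1$. By induction, $|t_j|\le\frac32(\frac12+\frac16)=1$. Store $s_*=\sqrt B\,(2/3)^Jt_J$ in one further coordinate, and set the remaining coordinates to zero. Then, identically,
\begin{align}
b=\frac12\sum_{j=1}^J\Bigl(\frac23\Bigr)^{j-1}\bar G_j+\frac{s_*}{\sqrt B}. \label{eq:exact}
\end{align}

The function $s_*/2$ is a unit network with two neurons per layer. By (iii), the right side of~\eqref{eq:exact} is thus a linear combination of unit networks on disjoint inputs. Its squared coefficients sum to
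\[
\sum_{j=1}^J\frac{(4/9)^{j-1}}{4r_jA_L^2}+\frac4B\le\frac1{\alpha^2B}
\]
for some $\alpha\ge c^L$. Hence a final matrix of rank one and norm at most one outputs $\alpha b\mathbf1\in\R^B$. This defines $\phi$.

Now add $\calN(\mathbf0,\lambda\bI)$ noise. Condition on all clean and noisy stages before stage $j$. By (ii), the noisy stage $j$ is then within $(r_j+2)D^{-8}$ of the law it has when $b_j=1$. Given all stages, the noisy $s_*$ is within $|s_*|\le\sqrt BD^{-4}$ of $\calN(0,\lambda)$. Coupling one stage at a time places the noisy signal within
\[
(B+2J)D^{-8}+\sqrt BD^{-4}\le D^{-3}
\]
of a product law that does not depend on $b$.

The encoder is positively homogeneous. Scaling the signal by $a/\alpha$ therefore gives the output $ab\mathbf1$, with the same leakage at noise variance $\lambda a^2/\alpha^2$. Further noise can only reduce the leakage. This proves the claim for $a\le\alpha\sigma/\sqrt{40\ln_LD}$.

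If $\ln_LD<C_0L$, let $L'<L$ be the largest depth with $\ln_{L'}D\ge C_0L'$. It exists when $D_0\ge e^{C_0}$, and maximality gives $\ln_{L'}D\le e^{2C_0L'}$. Use the encoder of depth $L'$ and append ReLU layers with identity weights to its last hidden layer. The function is unchanged, and every $a\le(ce^{-C_0})^{L'}\sigma$ is admissible. Decreasing $c$ completes the proof.
\end{proof}

\subsection{Main Result}
Define the depth-adjusted sensing level of the network as
\begin{align}
\Psi\triangleq\Biggl(\sum_{n=1}^Nw_n\min_{m\in\calM_n}\frac{\sigma_{n,m}}{\sqrt{\ln_{L_m}D}}\Biggr)^{2}. \label{eq:Psi}
\end{align}

\begin{theorem}
\label{thm:main}
Under A1--A3, for all depths, widths, and sample counts, a scheme with one communication round achieves
\begin{align}
\calE^\star\le C\bigl(\Psi+1/D\bigr). \label{eq:upper}
\end{align}
If $D\ge D_0$ and $d\ge(\ln D)^{20}$, then, with $L=\max_mL_m$,
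\begin{align}
\calE^\star\ge c^L\,\Psi/\chi+c/D. \label{eq:lower}
\end{align}
The lower bound holds for bias-free ReLU encoders that depend only on their depth, $d$, and $D$.
\end{theorem}

\begin{proof}
Write $\bx\otimes\bx$ for the operator $\btheta\mapsto\langle\bx,\btheta\rangle\bx$, whose Hilbert--Schmidt norm is $\|\bx\|^2$. Then $\nabla F(\btheta)=(\bI+\bA)\btheta-\bg$, where
\[
\bA=\sum_nw_n\E_{\calP_n}[\bh\otimes\bh],\qquad\bg=\sum_nw_n\E_{\calP_n}[y\bh].
\]

\emph{Upper bound.} Device $n$ senses at full power and resolution with its minimizing modality $m$ in~\eqref{eq:Psi}. Abbreviate $\sigma=\sigma_{n,m}$ and $\Lambda=\ln_{L_m}D$.

If $\Lambda\ge4C_1$, the device applies Theorem~\ref{thm:sim} with $\delta_n^2=4C_1\sigma^2/\Lambda$. Iterating $e^{x/4}\le e^x/4$, valid for $x\ge2$, gives
\[
V_n=\delta_n^2\exp_{L_m}(\Lambda/4)\le\delta_n^2D^{1/4}.
\]
Otherwise it takes $\bY=\bU=\phi^{(m)}(\bx)$. This satisfies~\eqref{eq:sim} with $V_n=0$ and $\delta_n=\sigma$, because the encoder is $1$-Lipschitz. In both cases $\delta_n\le1$ and $\E\|\bY\|^4\le C(1+V_n^2)$. Moreover, $\bar\delta\triangleq\sum_nw_n\delta_n\le C\sqrt\Psi$.

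From the devices' local sums, the server forms
\[
\hat\bA=\frac1D\sum\Bigl(\bY\otimes\bY-\frac{V_n}d\bI\Bigr),\qquad\hat\bg=\frac1D\sum y\bY,
\]
where the sums run over all samples. The summands have means $\E[\bU\otimes\bU]$ and $\E[y\bU]$. By A2 and~\eqref{eq:sim}, the biases of $\hat\bA$ and $\hat\bg$ are at most $3\bar\delta$ and $\bar\delta$, in Hilbert--Schmidt norm and in $\|\cdot\|$. By independence, their total variances are at most
\[
\frac CD\sum_nw_n(1+V_n^2)\le\frac CD+\frac{C\bar\delta}{\sqrt D}\le C\Bigl(\bar\delta^2+\frac1D\Bigr).
\]
Project $\hat\bA$ onto the positive semidefinite cone and $\hat\bg$ onto the unit ball. This gives $\tilde\bA$ and $\tilde\bg$ and increases neither error. The output $\hat\btheta=(\bI+\tilde\bA)^{-1}\tilde\bg$ has $\|\hat\btheta\|\le1$ and
\[
\nabla F(\hat\btheta)=(\bA-\tilde\bA)\hat\btheta+\tilde\bg-\bg.
\]
This yields~\eqref{eq:upper}.

\emph{Lower bound.} We use Assouad's method~\cite{Tsybakov}. Form $k=\lfloor d/B\rfloor$ groups of $B$ coordinates. Let $\phi^{(m)}$ apply the depth-$L_m$ encoder of Proposition~\ref{prop:hide} to each group and output zero elsewhere. For $b\in\{-1,1\}^k$, let $\be_b$ equal $b_j$ on group $j$ and zero elsewhere, so that $\|\be_b\|^2=kB/d\in[\frac12,1]$.

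For $\chi<\infty$, with $c$ from Proposition~\ref{prop:hide}, put
\[
a_n=\min_{m\in\calM_n}\frac{c^L\sigma_{n,m}}{\sqrt{\chi\ln_{L_m}D}},\qquad\bar a=\sum_nw_na_n.
\]
Under hypothesis $b$, every sample of device $n$ has $y=1$. The groups of its raw signals are drawn independently from the laws $P_{b_j}$ with amplitude $a_n$. Every modality then yields $\bh=a_n\be_b$, so A2 holds.

Every admissible noise covariance dominates $(\sigma_{n,m}^2/\chi)\bI$. Fix the past observations and the next configuration. By Proposition~\ref{prop:hide} and data processing, flipping one $b_j$ changes the law of the next observation by at most $2D^{-3}$. Thus, for any adaptive scheme, the flip changes the law of the whole transcript by at most $2D^{-2}\le1/2$.

The minimizer of $F$ is $\kappa\be_b$, where
\[
\kappa=\frac{\bar a}{1+(kB/d)\sum_nw_na_n^2}\ge\frac{\bar a}2 .
\]
Since $\bA\succeq0$, we have $\|\nabla F(\hat\btheta)\|\ge\|\hat\btheta-\kappa\be_b\|$. Estimate $b_j$ by the sign of the average of $\hat\btheta$ over group $j$. For uniform $b$, this estimate is wrong with probability at least $1/4$. Each wrong sign contributes at least $\kappa^2B/d$ to $\|\hat\btheta-\kappa\be_b\|^2$. Hence, for some $b$,
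\begin{align}
\E\|\hat\btheta-\kappa\be_b\|^2\ge\frac{\kappa^2}8\ge\frac{\bar a^2}{32}=\frac{c^{2L}\Psi}{32\chi}. \label{eq:assouad}
\end{align}

For the term $c/D$, keep the same encoders and scale the raw signals so that every sample has one fixed feature $\bh$ of unit norm. Let the labels be independent signs with mean $\pm1/(4\sqrt D)$. The two minimizers are $1/(4\sqrt D)$ apart, and Pinsker's inequality puts the transcripts within $1/2$ in total variation. The risk is therefore at least $c/D$. Averaging the two lower bounds gives~\eqref{eq:lower}.
\end{proof}

\subsection{Implications for the Sensing Floor}
Consider one modality of depth $L$, with isotropic noise of variance $\sigma^2$ at every device. For $D\ge D_0$ and $d\ge(\ln D)^{20}$, Theorem~\ref{thm:main} reads
\begin{align}
\frac{c^L\sigma^2}{\ln_LD}+\frac cD\ \le\ \calE^\star\ \le\ \frac{C\sigma^2}{\ln_LD}+\frac CD. \label{eq:homog}
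\end{align}
At any fixed depth, the floor thus vanishes at fixed sensing power, uniformly in the width. The number of devices matters only through $D$. Ignoring the noise altogether already achieves $C(\sigma^2+1/D)$, and optimal processing gains at most a factor $C^L\ln_LD$ over this guarantee.

A mean-square sensitivity bound cannot detect this effect. For $\|\btheta\|\le1$, noise changes a sample gradient by at most $\|\bv\|(3+\|\bv\|)$, whose second moment is at most $C\sigma^2$ at every depth. The $1/D$ decay of the sensing term in~\cite{KLB} comes from the further assumption that this change has mean zero. The next result shows that enforcing a Gaussian feature model, even up to a small distortion, requires the tower in~\eqref{eq:V}.

\begin{corollary}[Optimality of Theorem~\ref{thm:sim}]
\label{cor:tight}
Let $\bC=\sigma^2\bI$ with $\sigma\le1$, and let $0<\delta\le c^L\sigma$. If~\eqref{eq:sim} can be achieved with variance $V$ for every depth-$L$ encoder satisfying A1, of every width, then
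\[
V\ge\delta^2\exp_L\bigl(c^L\sigma^2/\delta^2\bigr).
\]
\end{corollary}

\begin{proof}
Take $N=1$ and $d=B$ in the proof of~\eqref{eq:assouad}. There $\bh$ is deterministic, and $\kappa\be_b$ is $\bh$ times a known factor in $(0,1]$. So every estimator of $\bh$ from $D\ge D_0$ samples has worst-case mean-square error at least $c_*^L\sigma^2/\ln_LD$, for an absolute $c_*>0$. The average of $D$ outputs $\bY$ has error at most $\delta^2+(\delta^2+V)/D$.

Put $x=c_*^L\sigma^2/(3\delta^2)$ and $D=\lfloor\exp_Lx\rfloor$. For small $c$ we have $D\ge D_0$ and $\ln_LD\le x$. Comparing the two errors gives $V\ge(2D-1)\delta^2\ge\delta^2\exp_Lx$.
\end{proof}

\begin{remark}
The converse concerns worst-case encoders, and a particular trained encoder may be much easier. The constant $D_0$ and the exponent $20$ are large and have not been optimized. Thus~\eqref{eq:homog} should be read as a scaling law. It limits every guarantee that relies only on depth and spectral norms.
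\end{remark}

\section{Optimal Sensing Configuration}
\label{sec:config}
We now read Theorem~\ref{thm:main} as a design rule under the hardware caps, with no charge for sensing energy. Throughout this section, A1--A3 hold, $D\ge D_0$, and $d\ge(\ln D)^{20}$.

\subsection{Required Sensing Power and Sample Count}
The achievability condition in~\cite{KLB} is necessary for one convergence bound to certify $\epsilon$-stationarity. The following condition applies to all schemes, and it is also sufficient up to factors depending only on $L$.

\begin{corollary}[Hardware achievability]
\label{cor:hardware}
Let all devices have one modality of depth $L$, covariance $\bSigma=c_1\bI$, and caps $P^{s,\max}$ and $q^{\max}$. Then $\calE^\star\le\epsilon$ requires
\[
P^{s,\max}q^{\max}\ln_LD\ge c^Lc_1/\epsilon\quad\text{and}\quad D\ge c/\epsilon.
\]
The same two inequalities, with $C$ in place of $c^L$ and $c$, are sufficient.
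\end{corollary}

\begin{proof}
Substitute $\sigma^2=c_1/(P^{s,\max}q^{\max})$ in~\eqref{eq:homog}.
\end{proof}

With the hardware and the depth fixed, the sample count that suffices for all widths is therefore $\exp_L(\Theta(\sigma^2/\epsilon))$ as $\epsilon\to0$. To match the effect on $\Psi$ of doubling the sensing power, one must replace $D$ by $D^2$ at depth one, and by $D^{\ln D}$ at depth two.

\subsection{Modality Selection}
\begin{corollary}
\label{cor:modality}
Let each device sense every sample at full power and resolution, with the fixed modality
\begin{align}
m_n^\star\in\arg\min_{m\in\calM_n}\frac{\lambda_{\max}(\bSigma_n^{(m)})}{\ln_{L_m}D}. \label{eq:rule}
\end{align}
With the estimator of Theorem~\ref{thm:main}, this attains $\calE^\star$ within a factor $C^L\chi$, where $L=\max_mL_m$.
\end{corollary}

\begin{proof}
This is the scheme that achieves~\eqref{eq:upper}, and~\eqref{eq:lower} holds for all adaptive schemes.
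\end{proof}

Switching modalities during training thus improves the minimax floor by at most this factor, however many modalities there are. If $L_1<L_2$, then $\ln_{L_1}D/\ln_{L_2}D\to\infty$. For fixed sensors and large $D$, rule~\eqref{eq:rule} therefore picks the shallowest encoder and uses the noise level only to break ties.

\section{Conclusion}
\label{sec:conclusion}
For Gaussian sensing noise, wide spectrally normalized encoders, and a ridge-regression head, the minimax sensing floor is the noise variance divided by an iterated logarithm of the dataset size, with one logarithm per nonlinear layer. The bounds match for large datasets, up to the noise condition number and a factor exponential in the depth. The upper bound rests on an exact Gaussian simulation of each neuron. The lower bound rests on layers that each reduce the leakage of a concealed feature exponentially. Three cases remain open: strongly ill-conditioned noise, hidden layers much wider than the input, and matching upper bounds for nonlinear heads.

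\begin{thebibliography}{99}
\bibitem{McMahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{KLB} M.~Karbalayghareh, D.~J. Love, and C.~G. Brinton, ``Distributed edge learning under imperfect data sensing,'' arXiv:2607.18649, 2026.

\bibitem{KLBj} M.~Karbalayghareh, D.~J. Love, and C.~G. Brinton, ``Learning OTA: A unified framework for edge sensing, computation, and communication,'' arXiv:2610.04718, 2026.

\bibitem{Wen} D.~Wen \emph{et al.}, ``Integrated sensing, communication, and computation for over-the-air federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol.~25, 2026.

\bibitem{Stefanski} L.~A. Stefanski, ``Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models,'' \emph{Commun. Statist. Theory Methods}, vol.~18, 1989.

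\bibitem{CSS} N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir, ``Online learning of noisy data,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Fan} J.~Fan, ``On the optimal rates of convergence for nonparametric deconvolution problems,'' \emph{Ann. Statist.}, vol.~19, 1991.

\bibitem{DM} J.~Dedecker and B.~Michel, ``Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension,'' \emph{J. Multivariate Anal.}, vol.~122, 2013.

\bibitem{CaiLow} T.~T. Cai and M.~G. Low, ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Ann. Statist.}, vol.~39, 2011.

\bibitem{Pensky} M.~Pensky, ``Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity,'' \emph{Ann. Statist.}, vol.~45, 2017.

\bibitem{LBP} M.~Lou, G.~Bresler, and A.~Pananjady, ``Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs,'' arXiv:2510.07250, 2025.

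\bibitem{DG} A.~Daniely and E.~Granot, ``Generalization bounds for neural networks via approximate description length,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{AS} S.~Aaronson and Y.~Shi, ``Quantum lower bounds for the collision and the element distinctness problems,'' \emph{J. ACM}, vol.~51, 2004.

\bibitem{Zhandry} M.~Zhandry, ``How to construct quantum random functions,'' in \emph{Proc. IEEE FOCS}, 2012.

\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson, ``Bounded indistinguishability and the complexity of recovering secrets,'' in \emph{Proc. CRYPTO}, 2016.

\bibitem{Sherstov} A.~A. Sherstov, ``The intersection of two halfspaces has high threshold degree,'' \emph{SIAM J. Comput.}, vol.~42, 2013.

\bibitem{DDGV} I.~Daubechies, R.~A. DeVore, C.~S. G\"unt\"urk, and V.~A. Vaishampayan, ``A/D conversion with imperfect quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

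\bibitem{SC} L.~A. Stefanski and R.~J. Carroll, ``Deconvoluting kernel density estimators,'' \emph{Statistics}, vol.~21, 1990.

\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
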